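# A Short Proof and a Correction of the Saddle-Point Theorem for Detection with Corrupted Binary Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vamvoudakis, Hespanha, Sinopoli, and Mo gave a closed-form saddle point for the game in which a fair bit is estimated from an odd number $n$ of noisy binary sensors, of which $m<n/2$ may be controlled by an attacker. We give a short proof that does not use policy domination. When the sensor error probability is at most $1/(n+1)$, the optimality of majority voting against an attacker who always lies reduces to a comparison of two probabilities. This proves their theorem as stated for $m\le2$. For $m\ge3$ the theorem as stated is false, because its bound on the probability of attack is too weak. We find the exact bound, and so prove the theorem in every case in which it is true. We also give a direct proof of their approximate saddle point, with corrected formulas, under their assumption that a certain signed Gaussian mixture has a single zero.

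**Index Terms**

Adversarial detection, Byzantine sensors, majority rule, zero-sum games.

## I. Introduction

Majority voting is the best way to recover a fair bit from independent sensors that share an error probability below one half. If some sensors may have been captured, this is no longer clear, since the size of a majority also carries information about whether an attack is under way.

Vamvoudakis, Hespanha, Sinopoli, and Mo [1] studied this question as a zero-sum game. Their Theorem 1 gives the value and a saddle point for a fair bit, an odd number of sensors, and small error probabilities. Its proof expands the error probability into binomial sums, bounds their derivatives in four cases with the help of an inductive inequality, and eliminates dominated policies until a $2\times2$ game remains.

Our proof rests on one observation. When all $m$ captured sensors lie, the law of the number of wrong reports is a mixture of two non-increasing sequences, one starting at $0$ and the other at $m$. It can therefore rise only between $m-1$ and $m$. Hence majority voting is optimal at every count as soon as it is optimal at the count $m-1$.

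The main result of Section III (Theorem 1) turns this observation into the saddle point. It also shows that the theorem of [1] cannot be proved in full, because it is false for some admissible parameters whenever $m\ge3$. Corollary 1 identifies exactly the cases in which it holds, and we give a counterexample with seven sensors. Section IV (Theorem 2) applies the same best-response argument to a corrected form of the approximate result [1, Theorem 3].

### Related Work

The model, the policies, and the formulas for the value come from [1], part of which appeared in [2]. Our references to its numbering follow the authors' manuscript. The chapter [3] surveys games of this kind. We know of no other proof of the theorem and no earlier notice of its failure.

Proving minimax optimality by exhibiting a Bayes test for a least favorable pair of laws is classical; see Huber [4]. The authors of [1] argue this way themselves in their continuous Theorem 2 and Corollary 1. Randomizing to make the opponent indifferent is also standard [5]. What we add is the reduction of the discrete game to one comparison, and the resulting exact threshold.

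Other attack models have been treated. In [6] the attacker sees all measurements. In [7] each sensor is independently Byzantine and does not know the true state. In [8] the aggregator does not know the information structure. No result from these papers is used below.

## II. Problem formulation

Let $X\in\{0,1\}$ with $\mathrm P(X=1)=p$. Each of $n$ sensors independently misreports $X$ with probability $q$. With probability $a$, independently of $X$ and of these errors, an attacker overwrites the reports of $m$ sensors. In [1], $q$ and $a$ are called $p_{\rm err}$ and $p_{\rm attack}$. Put
$$r=1-q,\qquad N=n-m,\qquad b_\ell(k)=\binom{\ell}{k}q^kr^{\ell-k},$$
with $b_\ell(k)=0$ outside $0\le k\le\ell$.

The *detector* sees the number $k$ of ones reported. A mixed policy is described by the probability $\mu(k)$ of answering $1$. The *attacker* knows $X$ but not the other reports. Her pure policy is a pair $(j_0,j_1)\in\{0,\dots,m\}^2$, where $j_x$ captured sensors lie when $X=x$. The detector minimizes, and the attacker maximizes, the probability $J$ of a wrong answer.

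When the attacker uses $j$ liars, the number of wrong reports has law
$$P_j(k)=(1-a)\,b_n(k)+a\,b_N(k-j).\tag{1}$$
The next lemma is proved in the appendix.

*Lemma 1:* The error probability is
$$J=\sum_k\Big[(1-p)\,\mu(k)P_{j_0}(k)+p\,\big(1-\mu(k)\big)P_{j_1}(n-k)\Big].\tag{2}$$

(a) If $\mu$ is non-decreasing, then $(j_0,j_1)=(m,m)$ is a best response to $\mu$.

(b) Suppose $p=1/2$ and a mixed attack gives the number of wrong reports the same law $Q$ for both values of $X$. Then $\mu$ is a best response if and only if $\mu(k)=0$ wherever $Q(k)>Q(n-k)$ and $\mu(k)=1$ wherever $Q(k)<Q(n-k)$. □

## III. Exact saddle point

In this section $p=1/2$, $n=2h+1\ge3$, and $0<a\le1$. Four pure policies from [1] are needed.

1) The *majority rule* answers $1$ exactly when $k>h$.
2) The *no-consensus rule* is the majority rule with the answers at $k=0$ and $k=n$ reversed.
3) *Deception* is the attack $(m,m)$.
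4) *No-deception* is the attack $(0,0)$.

Let $\mu_y$ use the no-consensus rule with probability $y$ and the majority rule otherwise. Let $\delta_z$ use no-deception with probability $z$ and deception otherwise. With $s=r^N+q^N$ and $\Pi$ the projection onto $[0,1]$, the constants of [1] are
$$\alpha=(1-a)\sum_{k>h}b_n(k),\quad \gamma=\sum_{k>h-m}b_N(k),\quad \rho=\sum_{k>h}b_N(k),\quad \beta=\frac{1-a}{a}(r^n-q^n),$$
$$y=\begin{cases}\Pi\big(\frac{\gamma-\rho}{s}\big)&\beta\le q^N\\ 0&\beta>q^N,\end{cases}\qquad z=\Pi\Big(\frac{q^N-\beta}{s}\Big),\tag{3}$$
$$v^*=\alpha+a\min\Big\{\gamma,\ \frac{\gamma r^N+\beta\gamma+\rho(q^N-\beta)}{s}\Big\}.\tag{4}$$
For $0<q<1/2$ and $0\le k\le h$ we also define
$$\Delta_k=b_n(k)-b_n(n-k)>0,\qquad a_k=\frac{\Delta_k}{\Delta_k+b_N(N-m+1)}.$$

*Theorem 1:* Let $p=1/2$, $n=2h+1$, $1\le m\le h$, $0<a\le 1$, and
$$0<q\le\frac1n\ \text{ if } m=1,\qquad 0<q\le\frac1{n+1}\ \text{ if } m\ge2.\tag{5}$$

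1) If $m=1$, or if $m\ge2$ and $a\le a_{m-1}$, then $(\mu_y,\delta_z)$ is a saddle point and the value of the game is $v^*$.

2) If $m\ge2$ and $a>a_{m-1}$, then the majority rule and deception do not form a saddle point, and the value $v$ satisfies
$$\alpha+a\gamma-a\sum_{k>N-m}b_N(k)\ \le\ v\ <\ \alpha+a\gamma.$$ □

Theorem 1 of [1] asserts the conclusion of part 1 under its conditions (8)–(11), which in our notation are
$$m\le\min\Big\{h,\ h+1-\frac{hq}{r}\Big\},\quad q\le\frac2{n+1},\quad \frac rq\ge\frac{h!\,N!}{(h+1-m)!},\quad a\le a_1\ \text{ if } m\ge2.\tag{6}$$

*Corollary 1:* Let $p=1/2$, let $n\ge3$ be odd, let $a,q>0$, and assume (6). For $m\le2$, the pair $(\mu_y,\delta_z)$ is a saddle point with value $v^*$. For $m\ge3$, this holds if and only if $a\le a_{m-1}$. In that case $a_{m-1}<a_1$, and for every $a\in(a_{m-1},a_1]$ the pair is not a saddle point and the value is strictly less than $v^*$. □

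The excluded endpoints are degenerate. At $a=0$, $\beta$ is undefined. At $q=0$, the majority rule never errs and $v^*=y=0$.

*1) Discussion:* For a counterexample to [1, Theorem 1], take
$$n=7,\qquad m=3,\qquad q=10^{-3},\qquad a=4/5.$$
All of (6) holds: the first two conditions are clear, $r/q=999\ge144$, and $a_1>0.999$. Since $\beta>q^4$, the asserted saddle point is the majority rule against deception. Suppose that, under deception, exactly two sensors report $1$.

- If $X=0$, this can happen only when there is no attack. Its probability is $\frac15\cdot21q^2r^5<4.2\,q^2r^2$.
- If $X=1$, the attack alone contributes probability $\frac45\cdot6q^2r^2=4.8\,q^2r^2$.

So the detector does strictly better by answering $1$, against the majority.

The error in [1] lies in case 4 of its proof. Its Proposition 1 shows that $\Delta_k\le\Delta_1$, but the inequality is then applied in the opposite direction. For $m=2$ only $k=1$ occurs in that case, so no harm is done.

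The failure can cover almost all attack probabilities. For fixed $n$ and $m\ge2$ and as $q\to0$, the ratio $b_N(N-m+1)/\Delta_k$ has order $q^{n-2m+1-k}$. Hence $a_1\to1$, while $a_{m-1}\to0$ if $3m>n+2$. The effect on the value is small, however. In part 2 the sum has order $q^{n-2m+1}$, whereas $\gamma$ has order $q^{(n-2m+1)/2}$. The scaling law deduced in [1] therefore survives.

*2) Proof of Theorem 1:* We need one fact about binomial laws, proved in the appendix.

*Proposition 1:* Under (5), $b_N$ is non-increasing on $\{0,1,\dots\}$, and $b_n$ is strictly decreasing on $\{1,\dots,n\}$. If $m\ge2$, then also $b_n(0)\ge b_n(1)$, and hence $\Delta_0\ge\Delta_1>\dots>\Delta_h$. □

*Proof of Theorem 1.* We begin by simplifying the constants. The fraction in (4) equals $\gamma-(\gamma-\rho)(q^N-\beta)/s$. Since $\gamma\ge\rho$ and $\beta\ge0$,
$$z=\max\{0,(q^N-\beta)/s\},\qquad v^*=\alpha+a\big((1-z)\gamma+z\rho\big).$$
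Thus $v^*$ is the error of the majority rule against $\delta_z$. Moreover,
$$m\ge2,\ a\le a_1\quad\Longrightarrow\quad y=z=0,\ \ v^*=\alpha+a\gamma,\tag{7}$$
because then $a\beta=(1-a)\Delta_0\ge(1-a)\Delta_1\ge a\,b_N(N-m+1)\ge a\,b_N(N-1)>aq^N$.

**The pure saddle point.** Let $Q=P_m$ be the law under deception. By (1) and Proposition 1, $Q$ is non-increasing on $\{0,\dots,m-1\}$ and on $\{m,\dots,n\}$. Therefore $Q(k)\ge Q(n-k)$ for $m\le k\le h$. For $k\le m-1$,
$$Q(k)-Q(n-k)\ \ge\ Q(m-1)-Q(n-m+1)=(1-a)\Delta_{m-1}-a\,b_N(N-m+1).\tag{8}$$
By Lemma 1(b), the majority rule is a best response to deception if and only if the right side of (8) is non-negative, that is, if and only if $a\le a_{m-1}$. By Lemma 1(a), deception is always a best response to the majority rule. So these two policies form a saddle point exactly when $a\le a_{m-1}$.

For $m\ge2$ this proves part 1, by (7) and $a_{m-1}\le a_1$. It also proves part 1 for $m=1$ and $\beta>q^N$, where $y=z=0$ and the right side of (8) is $a(\beta-q^N)>0$.

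For the remaining cases, consider the majority rule with its answers at $k$ and $n-k$ reversed with probability $t$, where $k\le h$. By (2), its error is $\frac12\big(L(j_0)+L(j_1)\big)$, where
$$L(j)=\alpha+a\sum_{i>h-j}b_N(i)+t\,\big(P_j(k)-P_j(n-k)\big).\tag{9}$$

**The mixed saddle point ($m=1$, $\beta\le q^N$).** Here $\gamma-\rho=b_N(h)\le b_N(0)\le s$, so (3) gives $ys=\gamma-\rho$ and $zs=q^N-\beta$. From (1),
$$P_1(0)-P_1(n)=a(\beta-q^N),\qquad P_0(0)-P_0(n)=a(\beta+r^N).$$
Taking $k=0$ and $t=y$ in (9) gives $L(1)-L(0)=a(\gamma-\rho-ys)=0$. Thus every attack is a best response to $\mu_y$.

Under $\delta_z$ the law is $Q=(1-z)P_1+zP_0$. It is non-increasing on $\{1,\dots,n\}$, and $Q(0)-Q(n)=a(\beta-q^N+zs)=0$. By Lemma 1(b), the majority and no-consensus rules are both best responses to $\delta_z$. Hence $(\mu_y,\delta_z)$ is a saddle point. Its value is the error of the majority rule against $\delta_z$, which is $v^*$. This completes part 1.

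**The value when $a>a_{m-1}$.** Take $k=m-1$ in (9). At $t=0$, $L$ is strictly increasing in $j$, with $L(m)=\alpha+a\gamma$. The coefficient of $t$ in $L(m)$ is the right side of (8), which is now negative. For small $t>0$, every $L(j)$ is therefore below $\alpha+a\gamma$, and so is $v$.

For the lower bound, let the attacker use deception, so that $Q=P_m$. By (2), a best response improves on the majority rule by $\sum_{k\le h}\max\{0,Q(n-k)-Q(k)\}$. The terms with $k\ge m$ vanish. For $k<m$,
$$Q(n-k)-Q(k)=a\,b_N(N-k)-(1-a)\Delta_k\le a\,b_N(N-k).$$
Summing over $k<m$ proves part 2. ■

*Proof of Corollary 1.* If $m=0$, the attacker has no choice to make, $y=0$, and the majority rule is optimal by Lemma 1(b) because $q\le1/2$. Its error is $\alpha+a\gamma=v^*$.

If $m\ge1$, the third condition in (6) gives $r/q\ge N!$. For $m=1$ we have $N!\ge n-1$. For $m\ge2$ we have $N\ge h+1\ge3$, so $N!\ge2N>n$. Thus (5) holds.

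Part 1 of Theorem 1 now covers $m=1$, and it covers $m=2$ because then $a_{m-1}=a_1$. For $m\ge3$, Proposition 1 gives $a_{m-1}<a_1$. Apply part 1 if $a\le a_{m-1}$, and part 2 together with (7) otherwise. ■

## IV. Approximate saddle point

Lemma 1 also gives a direct route to [1, Theorem 3], with no auxiliary continuous game. The formulas of that theorem need four repairs, and we prove only the repaired statement.

1) In [1, (36), (37), (40)], $n$ and $n-m$ are interchanged relative to the model [1, (22), (23)].
2) The Gaussian densities in [1, (37)] must be normalized by standard deviations rather than variances.
3) The step function in [1, (41)] must be the positive part, which makes that expression a total variation distance.
4) The offset $\eta$ must be signed so that the threshold is an endpoint of a cell.

Now let $p\in(0,1)$, $q\in(0,1/2)$, $a\in[0,1]$, and $0\le m<n$, with $n$ of either parity. For $t\in\{q,r\}$, let $\varphi_{\ell,t}$ be the normal density with mean $\ell t$ and variance $\ell qr$. Put
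$$g(x)=(1-p)\big[(1-a)\varphi_{n,q}(x)+a\varphi_{N,q}(x-m)\big]-p\big[(1-a)\varphi_{n,r}(x)+a\varphi_{N,r}(x)\big].$$
A pair of policies is an *$\epsilon$-saddle point* if neither player can gain more than $\epsilon$ by deviating.

*Theorem 2:* Suppose that $g$ has a unique zero $x^*$ and, if $a=1$, that $m<N(1-2q)$. Let $\eta=x^*-\lceil x^*\rceil$ and $I_k=[k+\eta,k+1+\eta)$. Let $\mathcal E(\ell,t)$ be the total variation distance between $\mathrm{Binom}(\ell,t)$ and the law $k\mapsto\int_{I_k}\varphi_{\ell,t}$ on $\mathbb Z$, and put
$$\epsilon=(1-p)\big[(1-a)\mathcal E(n,q)+a\mathcal E(N,q)\big]+p\big[(1-a)\mathcal E(n,r)+a\mathcal E(N,r)\big].$$
Then deception and the rule $\mu^*$ that answers $1$ exactly when $k\ge x^*$ form a $2\epsilon$-saddle point. Their error probability is within $\epsilon$ of $p+\int_{x^*}^\infty g$. □

*Proof of Theorem 2.* By Lemma 1(a), the attacker gains nothing by deviating.

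If $a<1$, the terms of variance $nqr$ determine the sign of $g$ for large $|x|$, and their means satisfy $nq<nr$. If $a=1$, only two terms remain, with equal variances and means $m+Nq<Nr$. In both cases $g$ is positive to the left of $x^*$ and negative to the right. Put $g_k=\int_{I_k}g$. Among functions $\mu:\mathbb Z\to[0,1]$, the rule $\mu^*$ then minimizes $\sum_k\mu(k)g_k$, and the minimum is $\int_{x^*}^\infty g$.

Against deception, (2) reads
$$J(\mu)=p+\sum_k\mu(k)\big[(1-p)P_m(k)-pP_m(n-k)\big].$$
The bracket is a combination of four binomial laws, one of them shifted by $m$, and $g_k$ is the same combination of their discretized normal approximations. Replacing a law changes the mean of a $[0,1]$-valued function by at most the total variation distance. Hence
$$\Big|J(\mu)-p-\sum_k\mu(k)g_k\Big|\le\epsilon\quad\text{for every }\mu.$$
Taking $\mu=\mu^*$ gives the estimate of the error probability. Applying the bound to both $\mu^*$ and $\mu$ gives $J(\mu^*)\le J(\mu)+2\epsilon$. ■

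## V. Conclusions and future work

For a fair bit, an odd number of sensors, a captured minority, and error probabilities satisfying (5), the saddle point of [1] follows from the monotonicity of two binomial laws. The theorem of [1] is correct for $m\le2$. For $m\ge3$, its bound $a\le a_1$ must be replaced by $a\le a_{m-1}$, and the new bound is sharp. For $m\ge2$ and $a>a_{m-1}$ we have only bounded the value. A closed form for the optimal policies in that range remains to be found.

## Appendix

*Proof of Lemma 1.* The number of ones equals the number of wrong reports when $X=0$, and $n$ minus that number when $X=1$. Conditioning on $X$ gives (2).

For (a), fix the honest reports. An additional liar raises the count when $X=0$ and lowers it when $X=1$. Neither change can reduce the error of a non-decreasing $\mu$.

For (b), averaging (2) over the attack gives $J=\frac12+\frac12\sum_k\mu(k)\big(Q(k)-Q(n-k)\big)$, which is minimized term by term. ■

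*Proof of Proposition 1.* For $0\le k<\ell$,
$$\frac{b_\ell(k+1)}{b_\ell(k)}=\frac{(\ell-k)\,q}{(k+1)\,r}.$$
Condition (5) gives $(n-1)q\le r$. So the ratio is at most $1$ for $\ell=N$, and at most $1/2$ for $\ell=n$ and $k\ge1$. If $m\ge2$, then $nq\le r$, which covers $\ell=n$ and $k=0$. Finally, as $k$ increases from $0$ to $h$, $b_n(k)$ decreases and $b_n(n-k)$ increases, which gives the ordering of the $\Delta_k$. ■

## References

[1] K. G. Vamvoudakis, J. P. Hespanha, B. Sinopoli, and Y. Mo, "Detection in adversarial environments," *IEEE Transactions on Automatic Control*, vol. 59, no. 12, 2014.

[2] K. G. Vamvoudakis, J. P. Hespanha, B. Sinopoli, and Y. Mo, "Adversarial detection as a zero-sum game," in *Proc. IEEE Conference on Decision and Control*, pp. 7133–7138, 2012.

[3] J. P. Hespanha, "Sensor manipulation games in cyber security," in *Game Theory and Machine Learning for Cyber Security*, Wiley–IEEE Press, 2021, ch. 8.

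[4] P. J. Huber, "A robust version of the probability ratio test," *Annals of Mathematical Statistics*, vol. 36, pp. 1753–1758, 1965.

[5] T. Başar and G. J. Olsder, *Dynamic Noncooperative Game Theory*, 2nd ed., SIAM, 1999.

[6] Y. Mo, J. P. Hespanha, and B. Sinopoli, "Resilient detection in the presence of integrity attacks," *IEEE Transactions on Signal Processing*, vol. 62, no. 1, 2014.

[7] B. Kailkhura, Y. S. Han, S. Brahma, and P. K. Varshney, "Distributed Bayesian detection with Byzantine data," arXiv:1307.3544, 2013.

[8] Y. Guo and Y. Kong, "Robust decision aggregation with adversarial experts," arXiv:2403.08222, 2024.
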